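\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{mathrsfs}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\du}[1]{\mathring{\boldsymbol{#1}}}
\DeclareMathOperator{\crs}{crs}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\proj}{proj}
\def\diff{\mathrm{d}}
\def\Z{\mathbb{Z}}
\def\R{\mathbb{R}}

\begin{document}

\title{A Short Convergence and Boundedness Proof for Segment-Based Two-Loop Adaptive Iterative Learning Control}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
A spacecraft that repeats a proximity maneuver can use earlier trials to improve its tracking of position and attitude. For this task, Zhang, Meng, and Tan proposed an adaptive iterative learning control (ILC) scheme with a segment-based projection. Their main theorem asserts perfect tracking in the limit, with uniformly bounded inputs and errors. It assumes that every trial starts with the desired pose and velocity, and that the disturbances and the desired velocity and acceleration are bounded. We give a shorter, self-contained proof under the same assumptions, without a composite energy function. It alternates two elementary implications: bounded estimates make the tracking errors summable over the iterations, and summable errors at the start of a segment make the estimates bounded on that segment. One argument covers any finite partition, both signs of the initial error quaternion, and both the unsaturated and the saturated updating laws. It also shows that the maximal position and attitude errors of the trials have a finite sum.
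\end{abstract}

\begin{IEEEkeywords}
Adaptive iterative learning control (ILC), dual quaternions, monotone gain, segment-based projection, uniform boundedness.
\end{IEEEkeywords}

\section{Introduction}\label{sec_intro}

Many space missions call for the same finite-time maneuver to be flown several times with an imperfect model of the vehicle. Iterative learning control (ILC) exploits this situation by correcting each trial with data from the preceding ones \cite{bta:06}. It has been applied to satellite pointing \cite{wwp:15} and to operations near asteroids \cite{lw:19}. In adaptive ILC, the quantity carried from one trial to the next is an estimate of the uncertainty \cite{fr:00,xt:02,t:04}. The customary tool of analysis is a composite energy function, which adds the integral of the squared estimation error to a Lyapunov function of the tracking error. Such a function controls the estimates in the mean square, but it gives no pointwise bound on them or on the inputs.

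Zhang, Meng, and Tan \cite{zmt:26} addressed this limitation for the coupled translation and rotation of a rigid body. They split the horizon into segments and, before each trial, lift the estimate to within a fixed distance of its maximum on each segment. Their Theorem~1 states that perfect tracking and uniform boundedness then hold together, and their Theorem~2 states the same for a saturated updating law. The only proof known to us is the one in \cite{zmt:26}. It faces two difficulties: (i) the projection can increase the estimation error, so the composite energy function serves in only one of two cases, and convergence is proved separately in each; and (ii) every segment after the first inherits a nonzero error, whose effect on the estimate accumulates over the iterations.

This paper removes the first difficulty and resolves the second by deducing convergence from the boundedness of the estimates. There are three contributions.

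\begin{enumerate}
\item A shorter proof: Theorems 1 and 2 of \cite{zmt:26} are obtained together, under their original assumptions of aligned initial conditions and bounded reference and disturbances. The proof uses one energy inequality, Gronwall's inequality, and a scalar recursion. The estimation error is never introduced.
\item Treatment of all cases: The later segments and the saturated law, which are only outlined in \cite{zmt:26}, need no additional argument. The same is true of the negative initial error quaternion, which is admitted but not analyzed there.
\item A stronger conclusion: The maximal pose errors of the trials are summable. In particular, tracking is uniform in time.
\end{enumerate}

The model and the controller are those of \cite{zmt:26}. Two ingredients of the proof also come from that paper. Our energy inequality is a variant of its inequality (48), and Step~2 of its proof observes that an estimate which is large at one instant dominates the uncertainty on the whole segment in later trials. Both are derived again below. The principle that a bounded monotone gain forces the errors driving it to be summable is classical in high-gain adaptive control \cite{i:93}, and Owens and Munde \cite{om:00} used adaptive gains of this kind in ILC. What we add is to apply this principle at each instant and to pass the resulting summability from one segment to the next.

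Section~\ref{sec_prelim} recalls the necessary algebra, and Section~\ref{sec_dyn} gives the model and the objectives. Section~\ref{sec_ctrl} states the controller and proves the theorem. Section~\ref{sec_concl} concludes, and two short computations are placed in the appendices.

{\it Notations:} We write $\Z_+=\{0,1,\ldots\}$ and $\Z_s=\{1,\ldots,s\}$. The symbol $\|\cdot\|$ stands for the Euclidean or the spectral norm, and $\|\cdot\|_1$ for the sum of the absolute values of the components. The function $\sgn$ acts componentwise. A sequence of signals is \emph{uniformly bounded} if one constant bounds it for all iterations $k\in\Z_+$ and all times $t\in[0,T]$. The argument $t$ is often omitted, and relations involving time derivatives hold almost everywhere.

\section{Quaternions and Dual Quaternions}\label{sec_prelim}

This section fixes the algebraic conventions. The quaternion product, conjugation, and identity are denoted by $\circ$, $(\cdot)^*$, and $\bs1$. Conjugation reverses products, and the norm is multiplicative. A vector in $\R^3$ is identified with the quaternion having that vector part and zero scalar part. Vectors are thus characterized by $\bs x^*=-\bs x$, and they satisfy
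\begin{equation}\label{eq_comm}
\bs x\circ\bs y-\bs y\circ\bs x=2\,\bs x\times\bs y .
\end{equation}

Dual vectors and dual quaternions have the form $\du x=\bs x_r+\epsilon\bs x_c$, where $\epsilon^2=0$. All products are extended bilinearly, and conjugation acts on both parts. Hence multilinear identities such as \eqref{eq_comm} remain valid. A dual quaternion is a \emph{unit} one if its conjugate is its inverse. Separating real and dual parts shows that this means
\begin{equation}\label{eq_pose}
\du Q=\bs Q\circ\big(\bs1+\tfrac{\epsilon}{2}\bs P\big),\qquad \|\bs Q\|=1,\quad \bs P\in\R^3,
\end{equation}
where $\bs Q$ is the attitude and $\bs P$ is the position. Unit dual quaternions form a group. Finally, for dual vectors, let
\[
\crs(\du x,\du y)\triangleq\bs x_r^\top\bs y_c+\bs x_c^\top\bs y_r .
\]
This is the dual part of $\du x^\top\du y$, so the triple product rule gives
\begin{equation}\label{eq_triple}
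\crs(\du x,\du y\times\du z)=\crs(\du x\times\du y,\du z).
\end{equation}

\section{Motion Kinematics and Dynamics}\label{sec_dyn}

This section restates the tracking problem of \cite{zmt:26}.

\subsection{Actual Kinematics and Dynamics}

In iteration $k\in\Z_+$, the pose of the body is a unit dual quaternion $\du Q_k$. Its angular and linear velocities form the dual vector $\du\omega_k=\bs\omega_k+\epsilon\bs v_k$. On $[0,T]$, they obey
\begin{align}
\dot{\du Q}_k&=\tfrac12\du Q_k\circ\du\omega_k,\label{eq_kin}\\
\du M\dot{\du\omega}_k&=-\du\omega_k\times\du M\du\omega_k+\du f_k+\du d_k.\label{eq_dyn}
\end{align}
Here $\du f_k=\bs f_k+\epsilon\bs\tau_k$ collects the control force and torque, and $\du d_k=\bs d_k+\epsilon\bs s_k$ collects the disturbance force and torque, which are measurable functions of time. The dual inertia operator \cite{bs:99} is
\[
\du M\du x\triangleq m\bs x_c+\epsilon\bs J\bs x_r ,
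\]
with mass $m>0$ and symmetric positive definite inertia $\bs J$.

\subsection{Error Kinematics and Dynamics}

The desired pose is a unit dual quaternion $\du Q_d$ with $\dot{\du Q}_d=\frac12\du Q_d\circ\du\omega_d$. As in \cite{zmt:26}, the desired velocity $\du\omega_d$ and its derivative are bounded on $[0,T]$. Using \eqref{eq_pose}, define the attitude error $\delta\bs Q_k$ and the position error $\delta\bs P_k$ by
\[
\delta\du Q_k\triangleq\du Q_d^*\circ\du Q_k=\delta\bs Q_k\circ\big(\bs1+\tfrac\epsilon2\delta\bs P_k\big),
\]
and let $\delta\bs q_k$ be the vector part of $\delta\bs Q_k$. Seen from the body, the desired velocity and acceleration are
\begin{equation}\label{eq_yz}
\du y_k\triangleq\delta\du Q_k^*\circ\du\omega_d\circ\delta\du Q_k,\quad
\du z_k\triangleq\delta\du Q_k^*\circ\dot{\du\omega}_d\circ\delta\du Q_k .
\end{equation}
Both change sign under conjugation and are therefore dual vectors. The velocity error is
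\[
\delta\du\omega_k\triangleq\du\omega_k-\du y_k=\delta\bs\omega_k+\epsilon\,\delta\bs v_k .
\]

\begin{lem}\label{lem_err}
The errors satisfy
\begin{align}
\delta\dot{\bs Q}_k&=\tfrac12\delta\bs Q_k\circ\delta\bs\omega_k,\label{eq_dQ}\\
\delta\dot{\bs P}_k&=\delta\bs v_k+\delta\bs P_k\times\delta\bs\omega_k,\label{eq_dP}\\
\delta\dot{\du\omega}_k&=\dot{\du\omega}_k+\delta\du\omega_k\times\du y_k-\du z_k.\label{eq_dw}
\end{align}
\end{lem}

\begin{proof}
See Appendix~\ref{app_err}.
\end{proof}

\subsection{Control Objectives}

The two assumptions of \cite{zmt:26} read as follows, with its four uncertainty bounds replaced by their common supremum.

\begin{ass}\label{ass_init}
For each $k\in\Z_+$, we have $\delta\du\omega_k(0)=\bs0$ and $\delta\du Q_k(0)=\sigma_k\bs1$ for some $\sigma_k\in\{1,-1\}$.
\end{ass}

\begin{ass}\label{ass_bound}
An unknown constant $\beta<\infty$ bounds $m$, $\|\bs J\|$, $\|\bs d_k(t)\|$, and $\|\bs s_k(t)\|$ for all $k\in\Z_+$ and $t\in[0,T]$.
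\end{ass}

Two properties are required of the closed loop.
\begin{enumerate}
\item[(C1)] \textbf{Perfect tracking:} $\delta\bs P_k(t)\to\bs0$ and $\delta\bs q_k(t)\to\bs0$ as $k\to\infty$, for every $t\in[0,T]$.
\item[(C2)] \textbf{Uniform boundedness:} both parts of $\du f_k$, $\delta\du Q_k$, and $\delta\du\omega_k$ are uniformly bounded.
\end{enumerate}

\section{Controller and Analysis}\label{sec_ctrl}

We first write out the learning scheme and its energy inequality, and then establish (C1) and (C2).

\subsection{The Two-Loop ILC Scheme}

Fix $k_p,k_d,k_\theta,k_c>0$. The real and dual parts of the controller \cite[(34)]{zmt:26} are
\begin{equation}\label{eq_ctrl}
\begin{aligned}
\bs f_k&=-\hat\theta_ka_k\sgn(\delta\bs v_k)-k_d\,\delta\bs v_k-\tfrac12k_p\,\delta\bs P_k,\\
\bs\tau_k&=-\hat\theta_kb_k\sgn(\delta\bs\omega_k)-k_d\,\delta\bs\omega_k-k_p\,\delta\bs q_k,
\end{aligned}
\end{equation}
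where
\begin{align*}
a_k&\triangleq1+\|\bs y_{k,r}\times\bs y_{k,c}+\bs z_{k,c}\|,\\
b_k&\triangleq1+\|\bs y_{k,r}\|^2+\|\bs z_{k,r}\|.
\end{align*}
The scalar estimate $\hat\theta_k$ is driven by
\begin{equation}\label{eq_g}
g_k\triangleq a_k\|\delta\bs v_k\|_1+b_k\|\delta\bs\omega_k\|_1\geqslant\|\delta\bs v_k\|+\|\delta\bs\omega_k\| .
\end{equation}

Fix a partition $0=h_0<\cdots<h_s=T$, with segments $I_j\triangleq(h_{j-1},h_j]$ for $j\in\Z_s$. The segment-based projection is
\begin{equation}\label{eq_proj}
\proj(x)(t)\triangleq\max\Big\{x(t),\ \sup_{I_j}x-k_c\Big\},\quad t\in I_j,
\end{equation}
and the formula with $j=1$ is also used at $t=0$. Starting from $\hat\theta_0\equiv0$, the estimate is updated by
\begin{equation}\label{eq_upd}
\hat\theta_k=\proj(\hat\theta_{k-1})+r_k,\qquad r_k\triangleq\min\{k_l,\,k_\theta g_k\},
\end{equation}
where $k_l\in(0,\infty]$. The choice $k_l=\infty$ is the law of \cite[Theorem~1]{zmt:26}, and a finite $k_l$ is that of \cite[Theorem~2]{zmt:26}.

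Since \eqref{eq_ctrl} is discontinuous, a \emph{solution} means an absolutely continuous pair $(\du Q_k,\du\omega_k)$ on $[0,T]$ that satisfies the closed-loop equations almost everywhere, with $\sgn(0)$ allowed to take any value in $[-1,1]$. This includes the convention $\sgn(0)=0$ of \cite{zmt:26} as well as sliding motions. Solutions always exist, as explained in Remark~\ref{rem_exist}.

The only energy function needed is
\begin{equation}\label{eq_V}
V_k\triangleq\tfrac12m\|\delta\bs v_k\|^2+\tfrac12\delta\bs\omega_k^\top\bs J\delta\bs\omega_k+\tfrac14k_p\|\delta\bs P_k\|^2 .
\end{equation}
It has no attitude term, because the torque $k_p\delta\bs q_k$ is bounded and can be counted as a disturbance. Consequently, Assumption~\ref{ass_init} gives $V_k(0)=0$ for either sign $\sigma_k$.

\begin{lem}\label{lem_energy}
Let Assumption~\ref{ass_bound} hold, and put $\bar\theta\triangleq\beta+k_p$. Along every solution,
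\begin{equation}\label{eq_dV}
\dot V_k\leqslant(\bar\theta-\hat\theta_k)\,g_k .
\end{equation}
Moreover, for a constant $c_0$ independent of $k$ and $t$,
\begin{equation}\label{eq_growth}
a_k+b_k\leqslant c_0\big(1+\sqrt{V_k}\big),\quad g_k\leqslant c_0\big(\sqrt{V_k}+V_k\big).
\end{equation}
\end{lem}

\begin{proof}
See Appendix~\ref{app_energy}.
\end{proof}

\subsection{Convergence and Boundedness Analysis}

The following result contains Theorems 1 and 2 of \cite{zmt:26}.

\begin{thm}\label{thm_main}
Consider the rigid body \eqref{eq_kin}, \eqref{eq_dyn} under Assumptions~\ref{ass_init} and~\ref{ass_bound}, with $\du\omega_d$ and $\dot{\du\omega}_d$ bounded. Apply \eqref{eq_ctrl} and \eqref{eq_upd} with any $k_p,k_d,k_\theta,k_c>0$, any $k_l\in(0,\infty]$, and any finite partition. Then, for every sequence of solutions, (C1) and (C2) hold, the estimates $\hat\theta_k$ are uniformly bounded, and
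\begin{equation}\label{eq_main}
\sum_{k=1}^\infty\ \sup_{[0,T]}\big(\|\delta\bs P_k\|+\|\delta\bs Q_k-\sigma_k\bs1\|\big)<\infty .
\end{equation}
\end{thm}

\begin{proof}
The projection never lowers its argument. Hence \eqref{eq_upd} gives, at every instant,
\begin{equation}\label{eq_tel}
\hat\theta_k\geqslant r_1+\cdots+r_k\geqslant0 .
\end{equation}

\textbf{\textit{Step 1: The errors are bounded.}} Since $\hat\theta_k\geqslant0$, Lemma~\ref{lem_energy} yields $\dot V_k\leqslant2c_0\bar\theta(1+V_k)$. As $V_k(0)=0$, Gronwall's inequality gives
\[
1+V_k(t)\leqslant e^{2c_0\bar\theta T},\quad\forall k\in\Z_+,\ \forall t\in[0,T].
\]
By \eqref{eq_growth}, $a_k$ and $b_k$ are uniformly bounded, and there is a constant $G>0$ with $g_k\leqslant G\min\{1,\sqrt{V_k}\}$. It follows that $\min\{k_l/G,k_\theta\}\,g_k\leqslant r_k\leqslant k_\theta g_k$. Thus, for a constant $c$ independent of $k$ and $t$,
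\begin{equation}\label{eq_r}
g_k\leqslant c\,r_k,\qquad r_k\leqslant c\min\big\{1,\sqrt{V_k}\big\}.
\end{equation}

\textbf{\textit{Step 2: Bounded estimates give summable errors.}} Let $j\in\Z_s$, and suppose that $\hat\theta_k\leqslant B$ on $(0,h_j]$ for all $k$. By \eqref{eq_tel} and \eqref{eq_r},
\begin{equation}\label{eq_sumg}
\sum_{k=1}^\infty g_k(t)\leqslant cB,\quad\forall t\in(0,h_j].
\end{equation}
By \eqref{eq_dQ}, \eqref{eq_dP}, and \eqref{eq_g}, the function $\|\delta\bs P_k\|+\|\delta\bs Q_k-\sigma_k\bs1\|$ has derivative at most $\|\delta\bs v_k\|+\frac12\|\delta\bs\omega_k\|\leqslant g_k$. It vanishes at $t=0$, so integrating \eqref{eq_sumg} gives
\begin{equation}\label{eq_sumP}
\sum_{k=1}^\infty\ \sup_{[0,h_j]}\big(\|\delta\bs P_k\|+\|\delta\bs Q_k-\sigma_k\bs1\|\big)\leqslant cBT .
\end{equation}
By \eqref{eq_g} and \eqref{eq_V}, $\sqrt{V_k}$ is at most a constant multiple of $g_k+\|\delta\bs P_k\|$. Therefore,
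\[
S_j\triangleq\sum_{k=1}^\infty\sqrt{V_k(h_j)}<\infty .
\]

\textbf{\textit{Step 3: Summable errors give bounded estimates on the next segment.}} Let $j\in\Z_s$, and suppose that $S_{j-1}<\infty$. Put $\mu_k\triangleq\sup_{I_j}\hat\theta_k$. The projection does not raise the supremum over a segment, so
\[
\mu_k\leqslant\mu_{k-1}+\sup_{I_j}r_k .
\]
If $\mu_{k-1}\leqslant\bar\theta+k_c$, then \eqref{eq_r} gives $\mu_k\leqslant\bar\theta+k_c+c$. Otherwise, \eqref{eq_proj} gives $\hat\theta_k\geqslant\mu_{k-1}-k_c>\bar\theta$ throughout $I_j$. Then $V_k$ is nonincreasing on $[h_{j-1},h_j]$ by \eqref{eq_dV}, and \eqref{eq_r} gives $r_k\leqslant c\sqrt{V_k(h_{j-1})}$ on $I_j$. In either event,
\[
\mu_k\leqslant\max\Big\{\bar\theta+k_c+c,\ \mu_{k-1}+c\sqrt{V_k(h_{j-1})}\Big\}.
\]
Iterating from $\mu_0=0$, we obtain
\[
\mu_k\leqslant\bar\theta+k_c+c+cS_{j-1},\quad\forall k\in\Z_+ .
\]

Now $S_0=0$, because $V_k(0)=0$. Applying Step~3 and then Step~2 for $j=1,\ldots,s$ in turn produces a bound $B$ for all the estimates on $(0,T]$. The same bound holds at $t=0$, since $r_k(0)=0$ implies $\hat\theta_k(0)\leqslant\max\{\hat\theta_{k-1}(0),B\}$. Inequality \eqref{eq_sumP} with $j=s$ gives \eqref{eq_main}, and hence (C1). Step~1 bounds $\delta\du Q_k$, $\delta\du\omega_k$, $a_k$, and $b_k$. Every term of \eqref{eq_ctrl} is therefore uniformly bounded, which proves (C2).
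\end{proof}

\begin{rem}
Since $\du Q_k=\du Q_d\circ\delta\du Q_k$, it follows from \eqref{eq_main} that $\sigma_k\du Q_k\to\du Q_d$ uniformly on $[0,T]$. For $\sigma_k\equiv1$, this is the form $\du Q_k\to\du Q_d$ in which (C1) is also written in \cite{zmt:26}. In general the sign is needed already at $t=0$, and it does not affect the physical pose. The velocity errors converge uniformly as well, because \eqref{eq_dV} and \eqref{eq_sumg} give $\sum_{k\geqslant1}\sup_{[0,T]}V_k\leqslant\bar\theta cBT$.
\end{rem}

\begin{rem}
The proof in \cite{zmt:26} is written out on $[0,h_1]$. For the next segment, it appeals to $\sum_kV_k(h_1)<\infty$, which controls the squares of the inherited errors. The increments $r_k$, however, are of first order in the velocity errors. This is why Step~3 uses the stronger property $\sum_k\sqrt{V_k(h_1)}<\infty$. Step~2 reads it directly from the updating law, and the same calculation proves convergence.
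\end{rem}

\begin{rem}\label{rem_exist}
The existence of solutions is implicit in \cite{zmt:26} and follows from a standard theorem \cite[\S7]{f:88}. Let $F(t,x)$ have nonempty compact convex values, be upper semicontinuous in $x$, be bounded on bounded sets, and have a selection that is measurable in $t$ for each $x$. Then $\dot x\in F(t,x)$ has a local solution from every initial state, which continues for as long as it stays bounded. If $\hat\theta_{k-1}$ is bounded and measurable, or if $k=0$, the $k$th closed loop with $\sgn(0)=[-1,1]$ is such an inclusion. Equation \eqref{eq_kin} preserves the unit constraint, and the bound of Step~1 holds on any interval of existence. Hence the solution extends to $[0,T]$, and $\hat\theta_k$ is again bounded and measurable.
\end{rem}

\section{Conclusions}\label{sec_concl}

We have given a short proof of the tracking and boundedness theorems of \cite{zmt:26}, for the same controller and under the same assumptions. The estimate dominates the accumulated learning increments, so its boundedness already implies convergence. The projection supplies this boundedness one segment at a time. This view has made the composite energy function unnecessary, has treated the two updating laws together, and has improved pointwise convergence to summability of the maximal pose errors.

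\appendices

\section{Proof of Lemma \ref{lem_err}}\label{app_err}

\begin{proof}
We drop the index $k$. Conjugating the desired kinematics gives $\dot{\du Q}_d^*=-\frac12\du\omega_d\circ\du Q_d^*$, and \eqref{eq_yz} gives $\du\omega_d\circ\delta\du Q=\delta\du Q\circ\du y$. Hence, by \eqref{eq_kin},
\begin{equation}\label{eq_dE}
\delta\dot{\du Q}=\tfrac12\big(\delta\du Q\circ\du\omega-\du\omega_d\circ\delta\du Q\big)=\tfrac12\delta\du Q\circ\delta\du\omega .
\end{equation}
The real part of \eqref{eq_dE} is \eqref{eq_dQ}. Its dual part, multiplied on the left by $2\delta\bs Q^*$, reads
\[
\delta\dot{\bs P}+\tfrac12\delta\bs\omega\circ\delta\bs P=\delta\bs v+\tfrac12\delta\bs P\circ\delta\bs\omega ,
\]
which is \eqref{eq_dP} by \eqref{eq_comm}. Finally, differentiating $\du y$ with the help of \eqref{eq_dE} yields
\[
\dot{\du y}=\du z+\tfrac12\big(\du y\circ\delta\du\omega-\delta\du\omega\circ\du y\big)=\du z-\delta\du\omega\times\du y ,
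\]
and \eqref{eq_dw} follows.
\end{proof}

\section{Proof of Lemma \ref{lem_energy}}\label{app_energy}

\begin{proof}
We drop the index $k$ and write $\du e\triangleq\delta\du\omega$. The form $\crs(\du x,\du M\du u)=\bs x_r^\top\bs J\bs u_r+m\bs x_c^\top\bs u_c$ is symmetric, and the first two terms of $V$ add up to $K\triangleq\frac12\crs(\du e,\du M\du e)$. By \eqref{eq_dw}, \eqref{eq_dyn}, and \eqref{eq_triple},
\begin{align*}
\dot K={}&\crs(\du e,\du f+\du d-\du M\du z)\\
&+\crs(\du e\times\du y,\du M\du e)-\crs(\du e\times\du\omega,\du M\du\omega).
\end{align*}
Since $\du\omega=\du e+\du y$, the second line equals
\[
-\crs(\du e\times\du y,\du M\du y)=-\crs(\du e,\du y\times\du M\du y).
\]
By \eqref{eq_dP}, the last term of $V$ has derivative $\frac12k_p\delta\bs v^\top\delta\bs P$. In components, we therefore have
\begin{align*}
\dot V={}&\delta\bs v^\top\big(\bs f+\tfrac12k_p\delta\bs P\big)+\delta\bs\omega^\top\bs\tau\\
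&+\delta\bs v^\top\big(\bs d-m(\bs y_r\times\bs y_c+\bs z_c)\big)\\
&+\delta\bs\omega^\top\big(\bs s-\bs y_r\times\bs J\bs y_r-\bs J\bs z_r\big).
\end{align*}
By \eqref{eq_ctrl} and $\|\delta\bs q\|\leqslant1$, the first line is at most $-\hat\theta g+k_p\|\delta\bs\omega\|\leqslant(k_p-\hat\theta)g$. By Assumption~\ref{ass_bound}, the other two lines add up to at most $\beta a\|\delta\bs v\|+\beta b\|\delta\bs\omega\|\leqslant\beta g$. This proves \eqref{eq_dV}.

The real and dual parts of $\delta\du Q$ have norms $1$ and $\frac12\|\delta\bs P\|$. By \eqref{eq_yz} and the bounds on $\du\omega_d$ and $\dot{\du\omega}_d$, the vectors $\bs y_r$ and $\bs z_r$ are thus bounded by a constant, and $\bs y_c$ and $\bs z_c$ by a constant multiple of $1+\|\delta\bs P\|$. Hence $a+b$ is also at most a constant multiple of $1+\|\delta\bs P\|$. By \eqref{eq_V}, each of $\|\delta\bs P\|$, $\|\delta\bs v\|_1$, and $\|\delta\bs\omega\|_1$ is at most a constant multiple of $\sqrt V$. None of these constants depends on $k$ or $t$, and \eqref{eq_growth} follows.
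\end{proof}

\end{document}
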